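# The Price of Simulatable Cell Suppression

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agency that publishes a two-dimensional table of counts usually prints every row and column sum and withholds the cells that are too small to be safe. These *primary suppressions* could be recovered by subtraction, so further *complementary suppressions* are made among cells that would be harmless on their own. The loss can be severe: over 60% of the cells in the US Quarterly Census of Employment and Wages are withheld [22].

Nabar and Mishra [20] showed that the pattern of suppressions can itself expose individuals. They proposed two remedies. The first is *semantic privacy*: the published table should barely change an attacker's belief about any one person. The second is *simulatability*: each decision to suppress should use only information that the attacker already has, so that the pattern tells him nothing.

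The first remedy is a goal, while the second is only a method, and we ask what the method costs. **How many complementary suppressions does semantic privacy require, and does the answer change if the suppressor may look at the values it hides?**

We work in the Boolean model of [20], where private values are independent bits with known probabilities. The binning is fixed and all row and column sums are published. We call a table *robust* if its large cells form an electrical network of small resistance diameter. For tables without empty cells, this is equivalent up to logarithmic factors to asking that the randomness in the large cells makes the row and column sums safe for everyone in the small cells.

Let $\nu=m+n$ be the number of rows plus columns. For fixed small privacy parameters and a population polynomial in $\nu$, we determine the worst-case number of complementary suppressions in robust tables, up to logarithmic factors. It is $\nu^{4/3}$ for simulatable suppressors and $\nu$ for suppressors that look. Thus on some tables every economical private suppressor has a pattern that depends on the hidden values, and that dependence is what protects the individuals.

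Our contributions are:

- In Section 3, we show that in any table of independent bits, a single cell with $b$ individuals can be hidden with no leakage beyond that of the row and column sums, using fewer than $b\nu$ complementary suppressions.
- In Section 4, we give the definitions and justify the robustness assumption.
- In Section 5.1, we give a polynomial-time suppressor that protects every individual in a robust table with $\tilde O(\nu/\epsilon^2)$ complementary suppressions, however many primary suppressions there are.
- In Section 5.2, we show that $O(\nu^{4/3})$ suffice for a simulatable suppressor on a robust table.
- In Section 6, we show that both exponents of $\nu$ are optimal. The $\nu^{4/3}$ lower bound covers adaptive, randomized and computationally unbounded simulatable suppressors.

## 2 Related Work

Classical cell suppression protects cells against exact disclosure, and its theory is one of graph connectivity [12, 14]. If the large cells connect the table, a spanning tree of them puts every primary suppression on a cycle of suppressed cells. So $\nu$ is the natural benchmark for the number of complementary suppressions. Attacks on classical methods appear in [7, 20], and a recent Bayesian analysis of threshold suppression appears in [6].

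Simulatability was introduced for query auditing in [15]. The phrase "price of simulatability" comes from that literature [19], where it refers to needlessly denied queries. The utility results of [20] concern tables that need no suppressions at all. We know of no earlier bound on the worst-case number of complementary suppressions under semantic privacy. Privacy that relies on randomness in the data is studied more generally in [2, 5].

The closest work concerns erasing entries of a sequence. Götz, Nath and Gehrke [11] compare a simulatable and a value-dependent suppression rule for Markov streams. Ye, Cho and El Rouayheb [24] give a value-dependent erasure mechanism with zero leakage for any distribution, and prove it optimal for Markov chains with one sensitive position; see also [25]. The idea that looking can help is therefore not ours. However, the general erasure rate in [24] is an expression in the mechanism's own conditional probabilities, and it is not evaluated there for tables. Our contribution is a near-linear bound for tables, together with a tight polynomial separation from all simulatable suppressors.

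We borrow several tools. These are the extraction of fair coins from biased variables [18], binomial noise [10], swapping between two independent samples [4], random walks driven by stacks [8, 23], and the reversibility of loop erasure [16]. Our sparse subnetwork in Section 5.2 is an electrical analogue of additive spanners, where the exponent $4/3$ also appears [3]. Resistance sparsifiers [9] are much smaller, but they reweight edges, and a suppressor cannot change the size of a cell.

## 3 Suppressions Can Hide Information

Consider a toy table with a single row, whose sum $s$ is published. One cell holds a sensitive bit $x$, and $d$ other cells each hold a fair bit that needs no protection. If we suppress $x$ and one fixed other cell, the attacker learns the sum of the two. Half of the time this sum is 0 or 2, and $x$ is exposed.

Now let the suppressor look. It suppresses $x$ together with a uniformly random cell holding the *opposite* bit. Such a cell exists unless $s$ already gives $x$ away. Given $s$, the attacker sees a uniformly random position suppressed, and $s-1$ ones placed uniformly among the remaining cells. This is so whether $x$ is 0 or 1, so he learns nothing beyond $s$.

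In a two-dimensional table, the opposite bit becomes an alternating path.

**Theorem 1** *In any table of independent bits, let $e$ be a cell with $b$ individuals. There is a suppressor, reading only the cell values, that suppresses $e$ and fewer than $b\nu$ other cells, and whose output is independent of the private values in $e$ given the row and column sums.*

The proofs of this and later results are in the Appendix. Theorem 1 treats one cell, and a table may have order $mn$ small cells. To protect them all at near-linear cost, we will make them share their paths.

## 4 Framework

### 4.1 Privacy Definition

The table has $m$ rows and $n$ columns, with $\nu=m+n\ge4$. There are $N$ individuals, each in a publicly known cell. Individual $k$ has a private bit $X_k$, equal to 1 with probability $p_k\in(0,1)$, independently of the others. The value of a cell is the sum of its bits.

A suppressor publishes a table $M$. It consists of the row and column sums (the *margins*), a set of suppressed cells, and the true values of all other cells. The attacker knows the $p_k$ and the suppressor's algorithm, but not its coin tosses.

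**Definition 1 (Privacy [20])** *A published table $M$ is* safe *if $|1-P(X_k=v\mid M)/P(X_k=v)|\le\epsilon$ for every $k$ and $v$. A suppressor is* $(\epsilon,\delta)$-private *if its output is safe with probability at least $1-\delta$.*

**Definition 2 (Simulatability)** *A suppressor is* simulatable *if there is a function $\pi$ such that $P(M\mid X=x)=\pi(M)$ for every data set $x$ that agrees with the numbers printed in $M$.*

A suppressor has this property whenever its decisions depend only on public information, its own coins, the margins and the cell values already released. This includes Algorithm 3 of [20]. In statistics the property is called coarsening at random [13].

Throughout, $\epsilon,\delta\in(0,\frac12]$ and $\lambda=\ln\frac{\nu N}{\epsilon\delta}$, and $C$ is a sufficiently large absolute constant.

### 4.2 Connection to Electrical Networks

Let $V$ be the set of rows and columns. We view cell $(i,j)$ as an edge between row $i$ and column $j$. The *weight* of a cell $e$ is its variance, $w_e=\sum_{k\in e}p_k(1-p_k)$.

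**Arrows:** An individual in cell $(i,j)$ is an *arrow* $i\to j$ if his bit is 1, and $j\to i$ if it is 0. Let $S\in\mathbb Z^V$ list the row sums and the negated column sums. Turning a path of arrows from $y$ to $x$ into a path from $x$ to $y$ adds $\mathbf 1_x-\mathbf 1_y$ to $S$, and changes only the cells on that path.

**Resistances:** We use standard facts from [17, Chapter 2]. In a network with conductances $w_e$, put $w_x=\sum_y w_{xy}$. The random walk steps from $x$ to $y$ with probability $w_{xy}/w_x$. The *energy* of a function $f$ on $V$ is $\sum_e w_e(\nabla_e f)^2$, where $\nabla_ef$ is the difference of $f$ across $e$. The effective resistance from a vertex $z$ to a set $A\not\ni z$ satisfies

$$\frac1{R(z,A)}=\min\{\text{energy of } f: f(z)=1,\ f|_A=0\}=w_z\,P_z(\text{reach $A$ before returning to $z$}).$$

Resistance between vertices is a metric, and it cannot increase when edges are added.

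An *$A$-excursion* is a walk of positive length that starts and ends in $A$ and does not meet $A$ in between. If it starts at $z$, its *weight* is $w_z$ times its probability. Reversal preserves this weight. The excursions from $z\in A$ to $A\setminus z$ have total weight $1/R(z,A\setminus z)$.

### 4.3 Assumptions on the Table

Fix a threshold $W\ge1$. A cell is *large* if $w_e\ge W$, and *small* if it is nonempty and not large. The small cells are the primary suppressions. A suppressed large cell is a complementary suppression. Let $H$ be the network on $V$ formed by the large cells.

**Definition 3 (Robustness)** *A table is* $W$-robust *if $R_H(x,y)\le 2/W$ for all $x,y\in V$.*

We will take $W$ to be $1/\epsilon^2$ times logarithmic factors. The next lemma shows that a condition of this kind is forced if the large cells are to protect the small ones.

**Lemma 1** *Suppose a table has no empty cell and is not $W$-robust. Fix all the bits in its small cells. Then flipping some one of these bits moves the distribution of the margins by at least $1/(7\sqrt W)$ in total variation.*

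## 5 Algorithms for Cell Suppression

### 5.1 A Suppressor That Looks

Suppose we find a directed path of arrows by a procedure that would have been just as likely to find the same path reversed. If we suppress its cells, its direction is a fair coin hidden in the margins at its two ends. This holds however long the path is. By contrast, a path of $r$ fair bits chosen without looking is reversible only with probability $2^{1-r}$.

Our algorithm gives each row and column a supply of such coins leading towards a common root.

**Key Subroutine: Halve** Given $A\subseteq V$ with $|A|\ge2$, colour its vertices red or blue at random. Call $z$ *retired* if it is red and at least half the weight of the $A$-excursions from $z$ to $A\setminus z$ ends at blue vertices. By symmetry, each $z$ is retired with probability at least $1/4$. Some vertex is always left unretired.

**Planning:** Repeated halving in $H$ gives a public plan that does not depend on the data.

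**Lemma 2** *If $H$ is connected, we can find in expected polynomial time sets $V=B_1,B_2,\dots,B_{\ell+1}=\{o\}$ and $A_j\supseteq B_j\cup B_{j+1}$, with $\ell\le10\ln\nu$, such that for every level $j\le\ell$:*

1. *For each $z\in B_j\setminus B_{j+1}$, at least half the weight of the $A_j$-excursions from $z$ to $A_j\setminus z$ ends in $B_{j+1}$.*
2. *We have $\sum_{z\in B_j}\rho_j(z)\le320\nu$, where $\rho_j(z)$ is the expected number of distinct vertices that the walk from $z$ visits before reaching $A_j\setminus z$.*

**Cell Suppressor:** Let $t$ be a sufficiently large constant multiple of $\lambda$, and let $K=\lceil1024\,\ell t/\epsilon^2\rceil$. If any step below runs short of individuals, arrows or walks, the algorithm *aborts* and suppresses every interior cell.

**Algorithm 1** Path Suppressor

```
1: Redraw the bits inside each large cell from their conditional
   distribution given the cell value
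2: Mark each individual k of a large cell, whose bit is now v, with
   probability min(p_k, 1 - p_k) / P(X_k = v)
3: For each large cell e and level j, assign to level j the next
   Poisson(w_e / ℓ) marked individuals of e, in a fixed order
4: for each level j do
5:    At each vertex, stack the outgoing level-j arrows in random order
6:    Let each arrow leaving a vertex of A_j start a walk with
      probability 1/2. Extend the walks one at a time, by popping the
      stack at the current vertex, until they are back in A_j
7:    for each z in B_j \ B_{j+1} do
8:       Choose uniformly K of the walks that join z and B_{j+1},
         in either direction
9:       Erase their loops and suppress the cells on the resulting paths
10:   end for
11: end for
12: Suppress the small cells and publish everything else
```

**Theorem 2** *If a table is $W$-robust with $W\ge C\lambda\ln^2\nu/\epsilon^2$, then Algorithm 1 is $(\epsilon,\delta)$-private. It runs in expected time polynomial in $N$ and $\nu$, and makes $O(\nu\lambda\ln^2\nu/\epsilon^2)$ complementary suppressions in expectation.*

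The proof shows that an individual in a small cell is protected even from an attacker who knows every other bit in the small cells.

### 5.2 A Simulatable Suppressor

A suppressor that does not look can instead hide a fixed subnetwork of small resistance diameter.

**Lemma 3** *Let $H$ be a simple graph on $\nu$ vertices with all conductances at least 1 and all effective resistances at most 1. Then $H$ has a spanning subgraph with $O(\nu^{4/3})$ edges in which, with the same conductances, all effective resistances are $O(\ln\nu)$.*

**Theorem 3** *If a table is $W$-robust with $W\ge C\lambda\ln^3\nu/\epsilon^2$, then there is a fixed set of $O(\nu^{4/3})$ large cells whose suppression, together with that of the small cells, is $(\epsilon,\delta)$-private.*

## 6 Utility

No suppressor can do better than linear in the worst case. Take an $n\times n$ table, $n\ge3$, with one fair bit in each diagonal cell and weight at least $2W$ in every other cell. It is $W$-robust, and a safe output must suppress a large cell in every row.

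For simulatable suppressors we use a *necklace*. Let $d$ be odd, $L=d^2$ and $b=\lceil10W\rceil$. There are hubs $h_0,\dots,h_L$, which are alternately rows and columns. Between $h_{g-1}$ and $h_g$ lies a *bead*, made of two sets $U_g$ and $U_g'$ of $d$ vertices each. The nonempty cells are:

- *spokes* from $h_{g-1}$ to each vertex of $U_g$, and from each vertex of $U'_g$ to $h_g$, with $db$ individuals each;
- $d^2$ *middle cells* between $U_g$ and $U'_g$, with $b$ individuals each;
- one *target cell* between $h_0$ and $h_L$, with two individuals.

All bits are fair, and $\nu=2d^3+d^2+1$. The target is the only small cell. Each bead has resistance $12/(bd^2)$, and each vertex is within resistance $4/b$ of a hub. So all resistances are at most $20/b$, and the necklace is $W$-robust.

**Theorem 4** *Let $\epsilon\le1/20$ and $\delta\le\epsilon^2$. On the necklace, every simulatable $(\epsilon,\delta)$-private suppressor makes at least*
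$$\frac{d^4}{100\,b\,\epsilon^2}=\Omega\!\left(\frac{\nu^{4/3}}{W\epsilon^2}\right)$$
*complementary suppressions with probability at least $1/4$.*

To interpret this, take the smallest $W$ allowed by Theorem 3. Then $W\epsilon^2=O(\ln^3\nu\cdot\ln\frac{\nu}{\epsilon\delta})$, so Theorems 3 and 4 match up to logarithmic factors.

On the same table, the suppressor of Theorem 1 makes fewer than $2\nu$ complementary suppressions, whatever $\epsilon$ is. It is also $(\epsilon,\delta)$-private. Indeed, the proof of Theorem 2 shows that the margins are safe for the target individuals, and that any function of the cell values is safe for everyone else.

## 7 Conclusions and Future Work

For robust tables of independent bits, simulatability raises the worst-case number of complementary suppressions from about $\nu$ to about $\nu^{4/3}$. A suppressor that looks at the data attains semantic privacy at nearly the cost of a spanning tree.

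Our results are asymptotic, and the constants are far too large for practical use. We do not know whether the factor $1/\epsilon^2$ in the suppression count of Theorem 2 is needed. We also do not treat tables whose margins are safe only because the small cells protect one another. Correlated individuals and multidimensional tables remain open.

## 8 Appendix

**Loop Erasure:** Erasing the loops of a walk in the order they appear leaves a simple path $x_0,\dots,x_r$. The walk is recovered uniquely from this path and the erased closed walks, one at each $x_i$, where the closed walk at $x_i$ avoids $x_0,\dots,x_{i-1}$. The following fact is classical [16, Chapter 9].

**Lemma 4** *Let $E$ be a multiset of arcs. The number of ways to arrange $E$ into such a sequence of closed walks does not depend on the order of $x_0,\dots,x_r$.*

To see this, give each arc a formal variable and let $T$ be the resulting adjacency matrix. Let $D(A)$ be the determinant of $I-T$ with the rows and columns in $A$ deleted. By Cramer's rule, closed walks at $x$ avoiding $A$ have generating function $D(A\cup x)/D(A)$. The product along the path telescopes to $D(\{x_0,\dots,x_r\})/D(\emptyset)$, which does not depend on the order.

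**Closeness:** Call two distributions *$(\alpha,\beta)$-close* if each gives every event at most $e^\alpha$ times its probability under the other, plus $\beta$. Closeness is preserved by mixing and by randomized post-processing.

Suppose the output distributions $P_0$ and $P_1$, given $X_k=0$ and $X_k=1$, are $(\epsilon/4,\beta)$-close. The event $E=\{P_1>e^{\epsilon/2}P_0\}$ satisfies $P_1(E)\le e^{-\epsilon/4}P_1(E)+\beta$, so $P_0(E)\le P_1(E)\le8\beta/\epsilon$. The same holds with 0 and 1 exchanged. Outside these two events, the ratio of posterior to prior lies in $[e^{-\epsilon/2},e^{\epsilon/2}]$. A union bound gives:

$(*)$ *If the output distributions are $(\epsilon/4,\ \epsilon\delta/16N)$-close for every $k$, the suppressor is $(\epsilon,\delta)$-private.*

**Lemma 5** *Let $\ell,t\ge1$ and $K\ge16\ell t$. If $s_1,\dots,s_\ell$ are independent $\mathrm{Bin}(K,\frac12)$ variables, then $(s_j)$ and $(s_j+1)$ are $(4\sqrt{\ell t/K},\,4\ell e^{-t})$-close.*

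Indeed, the log-likelihood ratio at a point $(a_j)$ is $\sum_j\ln\frac{1+y_j}{1-y_j}$, where $y_j=\frac{2a_j-K-1}{K+1}$. Under either distribution, Hoeffding's inequality shows that, except with probability $4\ell e^{-t}$,
$$|y_j|\le2\sqrt{t/K}\le\tfrac12\ \text{ for all } j,\qquad \Big|\sum_j y_j\Big|\le\frac{\sqrt{2K\ell t}+\ell}{K}.$$
Since $|\ln\frac{1+y}{1-y}-2y|\le|y|^3$ for $|y|\le\frac12$, the log-likelihood ratio is then at most $(2\sqrt2+1)\sqrt{\ell t/K}$ in absolute value.

**Proof of Theorem 1:** Fix the margins, and let $e$ join row $u$ to column $v$. Let $\mu_a$ be the distribution of the bits outside $e$, given the margins and that $e$ has value $a$. If $a<a'$ are both possible values, the arrows on which two corresponding data sets differ contain a path from $u$ to $v$ in the first data set. Reversing it shows that $a+1$ is possible. So the possible values form an interval.

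We couple $\mu_a$ and $\mu_{a+1}$ so that they differ on one simple path. Draw $X\sim\mu_a$ and $X'\sim\mu_{a+1}$ independently. Take the arrows on which they differ, directed as in $X$, and add a dummy arrow $v\to u$. Every vertex $x$ now has equal in-degree and out-degree, say $d_x$.

Walk from $u$, always choosing uniformly among the unused outgoing arrows, until the dummy is chosen. The walk cannot get stuck earlier, because degrees are balanced. A given walk has probability $\prod_x f_x!/d_x!$, where $f_x$ counts the arrows out of $x$ that it leaves unused. Drop the dummy and let $\gamma$ be the loop erasure, a simple path from $u$ to $v$.

Let $Y'$ and $Y$ be obtained from $X$ and $X'$, respectively, by flipping the bits on $\gamma$. This swaps bits between the two data sets, so $\mu_a(X)\mu_{a+1}(X')=\mu_a(Y)\mu_{a+1}(Y')$.

Consider the mirror experiment on $(Y,Y')$. It directs the differing arrows as in $Y'$, adds a dummy $u\to v$, and walks from $v$. Its digraph is the old one with $\gamma$ and the dummy reversed, so the degrees $d_x$ are unchanged. By Lemma 4, for each set of erased arrows, as many mirror walks produce the reverse of $\gamma$ as original walks produce $\gamma$. All these walks leave the same arrows unused, so they have the same probability.

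Hence $(X,X',\gamma)\mapsto(Y,Y',\text{reverse of }\gamma)$ is a probability-preserving bijection between the outcomes of the two experiments. In particular $Y'\sim\mu_{a+1}$, and $(X,Y')$ is the required coupling.

Glue these couplings into one family $(X^a)_a$, joined by at most $b$ paths. The suppressor samples the family conditioned on $X^a$ having the true cell values, where $a$ is the true value of $e$. It suppresses $e$ and the cells on the paths. The output is a function of the family, whose distribution given the margins does not depend on the bits in $e$. Each path has fewer than $\nu$ cells. ∎

**Proof of Lemma 1:** By the triangle inequality, some cell $(i,j)$ has $R_H(i,j)>1/W$, and this cell must be small. Take $f$ with $f(i)=1$, $f(j)=0$ and energy less than $W$. With the small cells fixed, the variance of $Z=\langle f,S\rangle$ equals this energy. Flipping a bit in $(i,j)$ shifts $Z$ by 1.

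By Chebyshev's inequality, $Z$ lies with probability at least $3/4$ in a union of at most $5\sqrt W$ intervals of the form $(c-1,c]$. For one of them, $P(Z\le c)-P(Z+1\le c)\ge3/(20\sqrt W)$. ∎

**Proof of Lemma 2:** Suppose $|B_j|=s\ge2$. Form $A_j$ by adding each vertex to $B_j$ independently with probability $s/16\nu$. Run Halve, and let $B_{j+1}$ consist of the unretired vertices of $A_j$. Property 1 holds because blue vertices are never retired.

Each new vertex met by a walk is added with probability $s/16\nu$, so $\mathbb E\sum_{z\in B_j}\rho_j(z)\le16\nu$. Also $\mathbb E|B_{j+1}|\le\frac34\cdot\frac{17}{16}s$. By Markov's inequality, with probability at least $0.06$ both property 2 and $|B_{j+1}|\le0.9s$ hold. Both can be checked by solving linear systems, so we repeat until they do. After at most $10\ln\nu$ levels one vertex remains. ∎

**Proof of Theorem 2:** For large $C$ we have $W\ge16\ell K$. The running time is polynomial because each arrow is used at most once.

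*The walks.* After Step 1 the bits still have their original distribution. Individual $k$ is marked with probability $2\min(p_k,1-p_k)\ge2p_k(1-p_k)$. Given the marks and the unmarked bits, the marked bits are independent and fair.

For the analysis, supply extra fair bits whenever Step 3 runs short. The numbers of level-$j$ arrows $x\to y$ are then independent Poisson variables with means $w_{xy}/2\ell$. So the stack at $x$ has a Poisson$(w_x/2\ell)$ height, and its entries are independent steps of the random walk. Extend each stack outside $A_j$ by infinitely many further independent steps.

This extended experiment agrees with the algorithm unless the algorithm aborts. In it, the level-$j$ walks form a Poisson process on $A_j$-excursions, with intensity $1/4\ell$ times their weight. Given the walks, the unpopped entries are still independent steps.

*Aborts are rare.* In Step 3, cell $e$ needs Poisson$(w_e)$ individuals and has at least $2w_e$ marked ones in expectation. By Chernoff bounds it runs short with probability at most $2e^{-W/16}$.

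In Step 8, robustness and Lemma 2 show that the excursions from $z$ to $B_{j+1}$ have weight at least $W/4$. Counting both directions, the number of eligible walks is Poisson with mean at least $W/8\ell\ge2K$. It is below $K$ with probability at most $e^{-K/4}$.

For Step 6, fix $x\notin A_j$, and let $q$ be the probability that the walk from $x$ reaches $A_j$ before returning. By reversal, the number of walks that visit $x$ is Poisson with mean $\theta=qw_x/4\ell\ge W/8\ell\ge2K$. Each such walk pops a geometric number $G$ of arrows at $x$, with mean $1/q$. Since $e^{q/6}\le(1-q/6)^{-1}$, we have $\mathbb Ee^{qG/6}\le6/5$. So the total number $v_x$ of pops satisfies
$$P(v_x\ge3w_x/8\ell)=P(qv_x\ge3\theta/2)\le e^{\theta/5-\theta/4}\le e^{-K/10}.$$
The height of the stack has mean $w_x/2\ell\ge8K$, and is below $3w_x/8\ell$ with probability at most $e^{-K/4}$.

In total, the algorithm aborts with probability $O(\nu^2e^{-t})$.

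*Directions are fair coins.* Describe a walk with distinct endpoints by three things: its loop-erased path as an undirected path, its multiset of erased arrows, and its direction. Its weight is the weight of the path times the transition probabilities of the erased arrows. By Lemma 4, the two directions therefore have equal intensity. So, given the first two items for every walk, the directions are independent and fair.

Reversing a loop-erased path changes neither the number of pops at any vertex outside $A_j$ nor the total number of arrows in any cell. Hence the stack heights outside $A_j$, the unused arrows, the choices in Step 8 and the event of aborting carry no information about the directions.

Let $\mathcal U$ record all of this information other than the directions. Let it also record the marks, the bits of unassigned individuals in large cells, the closed walks, and the directions of the walks that were not chosen. Fix $\mathcal U$, with no abort, and fix the bits in the small cells, which are independent of $\mathcal U$. Then the suppressed set and all published cell values are determined, and
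$$S=\text{constant}+\Sigma,\qquad\Sigma=\sum_\gamma\xi_\gamma\,(\mathbf 1_{z(\gamma)}-\mathbf 1_{z'(\gamma)}).$$
Here $\gamma$ ranges over the chosen paths, $z(\gamma)$ is the vertex that chose $\gamma$, $z'(\gamma)$ is its other end, and the $\xi_\gamma$ are independent fair bits.

*The coins hide a shift.* Fix $x\in V$. Consider the following procedure, with input $(a_1,\dots,a_\ell)$. Start at $x_1=x$. At level $j$, if $x_j\in B_{j+1}$, put $x_{j+1}=x_j$. Otherwise set $\xi=1$ on a uniformly random set of $a_j$ of the $K$ level-$j$ paths chosen by $x_j$, and $\xi=0$ on the rest of those $K$. Pick a uniform member of this set, and let $x_{j+1}$ be its other end. Finally, draw all remaining bits fairly and output $\Sigma$. Note that $x_{\ell+1}=o$.

We ignore inputs with some $a_j\in\{0,K+1\}$, which have probability at most $\ell2^{-K}$ in each of the following two cases.

- If the $a_j$ are independent $\mathrm{Bin}(K,\frac12)$ variables, all bits are independent and fair. The output is distributed as $\Sigma$.
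- If instead $a_j=1+\mathrm{Bin}(K,\frac12)$, the set and its member can be produced by drawing $K$ fair bits and changing a uniformly random 0 to 1. These changes telescope, so the output is distributed as $\Sigma+\mathbf 1_x-\mathbf 1_o$.

By Lemma 5 the two outputs are $(\epsilon/8,O(\ell e^{-t}))$-close. Applying this to any two vertices $x$ and $y$ shows that $\Sigma$ and $\Sigma+\mathbf 1_x-\mathbf 1_y$ are $(\epsilon/4,O(\ell e^{-t}))$-close.

*Privacy.* Flipping a bit in a small cell shifts $S$ by a vector of this form. Averaging over $\mathcal U$, the two output distributions are $(\epsilon/4,O(\nu^2e^{-t}))$-close.

Now let $k$ lie in a large cell. By Step 1, the output depends on $X_k$ only through the value of that cell. Mark the other individuals of the cell as in Step 2. Except with probability $e^{-\Omega(W)}$, at least $K$ of them are marked. Their sum is then a constant plus a fair binomial with at least $K$ trials, so Lemma 5 with $\ell=1$ gives the same closeness. Since $t$ is a large multiple of $\lambda$, $(*)$ applies.

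*Cost.* A chosen walk from $z$ is distributed as the last excursion of a random walk from $z$ stopped at $A_j\setminus z$, conditioned on ending in $B_{j+1}$. That event has probability at least $1/2$, so the loop-erased path has at most $2\rho_j(z)$ cells in expectation. The same holds for the opposite direction. Summing gives at most $640K\ell\nu$ cells. Aborts add $O(\nu^4e^{-t})=O(1)$. ∎

**Proof of Lemma 3:** Every graph with edge lengths has a subgraph with $O(\nu^{4/3})$ edges that stretches distances by a factor of at most 5 [1]. Start with such a subgraph $F$ for the lengths $1/w_e$. The resistance in $F$ across any edge $e$ of $H$ is then at most $5/w_e$. From now on we only add edges.

Fix $A\subseteq V$ with $|A|=s\ge2$, and put $\tau=2\nu/s$. For $z\in A$, let $r_z=R_F(z,A\setminus z)$, and let $u_z(x)$ be the probability that the walk on $F$ from $x$ first meets $A$ at $z$. The energy of $u_z$ in $F$ is $1/r_z$. The sets $T_z=\{u_z>\frac12\}$ are disjoint, so at least half of them have size at most $\tau$.

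*Claim: if $r_z>128$ and $|T_z|\le\tau$, then adding some one edge increases $1/r_z$ by $\Omega(\tau^{-4/3})$.*

Write $u=u_z$, $Q=\lceil9\tau^{2/3}\rceil$ and $g=1/2Q$. Suppose that every edge $e\notin F$ has $w_e(\nabla_eu)^2<g^2$, and hence $|\nabla_eu|<g$.

Cut $(\frac12,1]$ into consecutive intervals $I_1,\dots,I_Q$ of length $g$. For $i\ge2$, let $c_i$ count the vertices whose value lies in $I_i$ or an adjacent interval. Then $\sum c_i\le3\tau$. Call $I_i$ *sparse* if $i\ge2$ and $c_i\le12\tau/Q$. At least $Q/4$ intervals are sparse.

Let $f(x)$ be the length of the part of $[0,u(x)]$ covered by sparse intervals. Then $f(z)\ge1/8$ and $f=0$ on $A\setminus z$. So the energy of $f$ in $H$ is at least $1/64$.

The edges of $F$ contribute at most $1/r_z<1/128$ to this energy. An edge outside $F$ contributes only if both its ends are counted by $c_i$ for some sparse $I_i$. As $H$ is simple, there are at most $18\tau^2/Q$ such edges. Together they contribute at most $4.5\tau^2/Q^3<1/128$. This is a contradiction.

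So some $e\notin F$ has $w_e(\nabla_eu)^2\ge g^2$. If $h$ vanishes on $A$, the energy of $u+h$ in $F$ is the sum of the energies of $u$ and $h$, and the latter is at least $w_e(\nabla_eh)^2/5$. Adding $e$ therefore raises $1/r_z$ by at least
$$\min_y\ w_e\big(y^2/5+(\nabla_eu+y)^2\big)\ge g^2/6.$$
This proves the claim.

Apply the claim for as long as possible. Each $z$ is treated $O(\tau^{4/3})$ times, so $O(\nu^{4/3}s^{-1/3})$ edges are added. Afterwards at least half the vertices of $A$ have $r_z\le128$. Some outcome of Halve, run in $F$, retires at least $s/8$ of these. Remove them to obtain $A'$. Each removed $z$ has $R_F(z,A')\le256$.

Iterate from $A=V$ until one vertex remains. The sizes decrease geometrically, so there are $O(\ln\nu)$ rounds and $O(\nu^{4/3})$ added edges.

Finally, let $G_A(x,y)$ be the expected number of visits to $y$ by the walk from $x$ before it meets $A$, divided by $w_y$. It is symmetric, and $G_A(x,y)\le G_A(y,y)=R_F(y,A)$. Stopping the walk when it first meets $A$ gives
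$$R_F(x,A')\le R_F(x,A)+\max_{z\in A}G_{A'}(z,x)\le R_F(x,A)+256.$$
So every vertex is within resistance $O(\ln\nu)$ of the last remaining one. ∎

**Proof of Theorem 3:** Scale the conductances by $2/W$ and apply Lemma 3. We obtain a set $F$ of $O(\nu^{4/3})$ large cells whose resistances, before scaling, are at most $2/W'$, where $W\ge W'=\Omega(W/\ln\nu)$. Suppress $F$ and the small cells.

The proof of Theorem 2 applies with $F$ in place of $H$ and $W'$ in place of $W$. It shows that, with all bits outside $F$ fixed, flipping a bit in a small cell leaves the distribution of the margins close in the sense of $(*)$. The published cells lie outside $F$, so the same holds for the whole output. Individuals in large cells are protected as before, since the output is a function of the cell values. ∎

**Proof of Theorem 4:** For $a=0,1,2$, let $P_a(M)$ be the probability of output $M$ given that the target cell has value $a$. The overall probability is $P=(P_0+2P_1+P_2)/4$. Suppose $M$ suppresses $f_g$ middle cells in bead $g$. Put $f=\sum_gf_g$ and $\kappa(M)=2L^2/(bf)$.

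*Simulatability forces curvature.* We claim that for every $M$,
$$P_0(M)P_2(M)\le e^{-\kappa(M)}P_1(M)^2.\tag{1}$$
If the target is published, or some $f_g=0$, then $M$ determines $a$ and the left side is zero. So assume otherwise.

By Definition 2, $P_a(M)$ is proportional, as a function of $a$, to the number of ways to direct the arrows in the suppressed large cells consistently with $M$ and $a$. Consistency prescribes the out-degree of every vertex.

Let $Q_g(i)$ count the ways to direct the suppressed arrows of bead $g$ so that the vertices of $U_g\cup U_g'$ have their prescribed out-degrees and exactly $i$ of these arrows leave $h_{g-1}$. The number leaving $h_g$ is then a constant minus $i$. The constraints at the hubs therefore give
$$P_a(M)=c\prod_{g=1}^LQ_g(i_g\pm a),$$
where $c$, the $i_g$ and the sign do not depend on $a$.

The generating polynomial of the out-degrees in a bead is $\prod(z_x+z_y)$, over the ends $x,y$ of its suppressed arrows. It is *stable*, meaning that it has no zero with all variables in the open upper half-plane. Differentiating, or setting a variable to a real number, takes a stable polynomial to a stable polynomial or to zero [21, Lemma 2.4]. Extracting the prescribed coefficients and setting the variable of $h_g$ to 1 shows that $\sum_iQ_g(i)z^i$ is zero or has only real roots.

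Given the out-degrees in $U_g$, the index $i$ is a constant plus the number of suppressed middle arrows leaving $U_g$. So the support of $Q_g$ lies in an interval of length $bf_g$. Newton's inequalities, applied after dividing out a power of $z$, give
$$Q_g(i)^2\ge\Big(1+\frac4{bf_g}\Big)Q_g(i-1)Q_g(i+1).$$
Since $\sum_g\ln(1+\frac{4}{bf_g})\ge\sum_g\frac{2}{bf_g}\ge\kappa$, this proves (1).

*Privacy forbids curvature.* For each $M$ put
$$\Delta=P_1-\sqrt{P_0P_2}\ge0,\qquad\eta=\tfrac12\big(\sqrt{P_0}-\sqrt{P_2}\big)^2,\qquad\sigma=\big(\sqrt{P_0}+\sqrt{P_2}\big)^2.$$
Then $\sum_M\Delta=\sum_M\eta$, $\ 4P=\sigma+2\Delta$ and $\eta\le\sigma/2\le2P$.

If $M$ is safe, then Definition 1, applied to a target individual, gives $|P_2-P_0|\le4\epsilon P$. Equivalently, $2\eta\sigma\le\epsilon^2(\sigma+2\Delta)^2$. If $\Delta\le\sigma$, this yields $\eta\le18\epsilon^2P$. If $\Delta>\sigma$, then $\eta\le\Delta/2$. Unsafe outputs contribute at most $2\delta$ to $\sum_M\eta$. Hence
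$$\sum_M\Delta\le18\epsilon^2+2\delta+\tfrac12\sum_M\Delta,$$
and so $\sum_M\Delta\le40\epsilon^2$.

By (1), $\Delta\ge(1-e^{-\kappa/2})P_1$. By Markov's inequality, with $P_1$-probability at least $1/2$ we have $1-e^{-\kappa/2}\le80\epsilon^2\le1/5$. This implies $\kappa\le200\epsilon^2$, that is, $f\ge L^2/(100b\epsilon^2)$. Since $P\ge P_1/2$, the theorem follows. ∎
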